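# Monotone trajectories of submonotone differential inclusions: convexity is needed only along helices

Claude

*Autonomous unpublished manuscript*

## Abstract

Aubin characterized the existence of monotone trajectories of $x'\in F(x)$ in $\mathbb R^n$ by the inequality $D_+V(x)(v)+W(x,v)\le 0$. He took $F$ upper semicontinuous with convex compact values and $W$ convex in $v$. We prove the characterization under a weaker assumption, made at each point separately: $F$ is submonotone for some smooth, strictly convex seminorm, possibly zero, and convexity holds along the kernel of this seminorm and along the helices obtained by blowing up $F$.

No convexity of $F$ or $W$ is needed where $F$ is a continuous perturbation of a 3-cyclically monotone or angle-bounded map. None is needed where $F$ is submonotone for a smooth, strictly convex norm and has a totally disconnected value. The map $F$ need not derive from a potential.

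**AMS Subject Classification:** 34A60, 34D20, 47H05, 49J45.

**Key words:** contingent derivative, Liapunov function, viability, nonconvex differential inclusion, helix.

## Significance and explanation

Trajectories of a differential inclusion are usually obtained as limits of polygons. If the slopes of the polygons oscillate, the limit velocity is only an average of admissible velocities. This is why convexity is assumed. We show that a one-sided condition on $F$ leaves only one kind of oscillation to be tested, namely winding along a helix. It is enough that averages along helices be admissible. In many cases all the relevant helices are straight, and nothing has to be checked.

## Introduction

Let $K$ be a closed subset of $X=\mathbb R^n$. Throughout the paper we assume that

$$
(1)\quad\begin{cases}
F \text{ is upper semicontinuous on } K, \text{ with nonempty compact values in } X,\\
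W:\operatorname{graph}F\to[0,\infty) \text{ is lower semicontinuous},\\
V:K\to[0,\infty] \text{ is lower semicontinuous}.
\end{cases}
$$

We extend $V$ and $W$ by $+\infty$ and put $\operatorname{Dom}V=\{V<\infty\}$. A *trajectory* is an absolutely continuous curve in $K$ with $x'(t)\in F(x(t))$ a.e. The upper contingent derivative of $V$ is

$$D_+V(x)(v)=\liminf_{h\to0+,\ u\to v}\frac{V(x+hu)-V(x)}h .$$

The function $V$ is a *Liapunov function* if

$$\forall x\in\operatorname{Dom}V,\quad\exists v\in F(x):\qquad D_+V(x)(v)+W(x,v)\le0. \tag{2}$$

A trajectory is *monotone* if, for all $t\le s$,

$$V(x(s))+\int_t^sW(x,x')\le V(x(t)). \tag{3}$$

Aubin [1, Theorems 14.1 and 15.1] proved that (2) holds if and only if a monotone trajectory starts from every point. He assumed $V$ and $W$ continuous, and $F(x)$ and $W(x,\cdot)$ convex. Later versions allow lower semicontinuous data and give (3) with $t=0$, but keep the convexity (see Aubin [2] and Cârjă–Necula–Vrabie [1]).

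The closest results without convexity concern the case $V=W=0$. Bressan–Cellina–Colombo [1] proved existence when $F$ is cyclically monotone, that is, contained in the subdifferential of a convex function. Rossi [1] added a state constraint. Perturbations were treated by Ancona–Colombo [1] and Morchadi–Sajid [1], and regular nonconvex potentials by Bounkhel [1] and Bounkhel–Haddad [1]. Farkhi [1] gave a condition under which $F$ contains a cyclically monotone submap. These proofs rest on the chain rule for the potential, which forces strong convergence of the velocities.

We replace both convexity and the potential by one pointwise condition on $(F,W)$, called *helical convexity* (Definition 1.2).

**Main Theorem.** *Assume (1). Let $F$ be bounded and let $(F,W)$ be helically convex at every point of $\operatorname{Dom}V$. Then $V$ is a Liapunov function if and only if every $x_0\in\operatorname{Dom}V$ is the initial point of a trajectory on $[0,\infty)$ satisfying (3) with $t=0$. If $V$ is finite and continuous on $K$, this trajectory can be chosen monotone. For unbounded $F$, the same holds on an interval depending on $x_0$.*

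Helical convexity at $x$ holds in each of the following cases (Proposition 1.1).

**(A)** $F(x)$ and $W(x,\cdot)$ are convex.

**(B)** There is $\sigma>0$ such that, for every $\varepsilon>0$,

$$\langle v_1-v_3,y_2-y_3\rangle+\sigma\langle v_1-v_2,y_1-y_2\rangle\ge-\varepsilon\max_{i,j}|y_i-y_j| \tag{4}$$

whenever $v_i\in F(y_i)$ and $y_1,y_2,y_3$ are close enough to $x$.

**(C)** $F$ is submonotone at $x$ for a smooth, strictly convex norm, and $F(x)$ meets each sphere of this norm centered at $0$ in a totally disconnected set.

Cases (B) and (C) ask nothing of $W$ beyond (1). The case, the constant and the norm may change arbitrarily from point to point.

Case (A) gives Aubin's theorem and its semicontinuous version. For $\sigma=1$, the left side of (4) is the cyclic sum $\sum_{i=1}^3\langle v_i,y_i-y_{i-1}\rangle$, where $y_0=y_3$. Thus *cycles of length three suffice* in the theorems of Bressan–Cellina–Colombo and of Rossi, in every dimension. Case (B) also covers the angle-bounded maps of Brézis–Browder [1], which satisfy (4) with $\varepsilon=0$, and it is preserved when a continuous map is added to $F$. Section 7 gives a map satisfying (B) that is not a continuous perturbation of a submap of any regular subdifferential. Case (C) covers the $U_p$-monotone maps of Aubin [1, §17], $1<p<\infty$, whose values are finite or countable.

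The theorem is finite-dimensional and autonomous. It does not contain the results for measurable time dependence or for arbitrary Clarke regular potentials. Nor does it contain the existence theorems of Farkhi–Donchev–Baier [1], Krastanov–Ribarska–Tsachev [1] and Ivanov–Krastanov–Ribarska [1], which depend on special choices of the approximate solutions.

The main step is a Jensen inequality, Proposition 2.1. Its proof borrows three classical devices:

- the localization of Young measures (see Pedregal [1]);
- the rising sun argument of F. Riesz;
- the passage to limit orbits along which monotone distances become constant (Dafermos–Slemrod [1]).

### Outline

1. Helical convexity.
2. Polygons and their blow-ups.
3. Necessity of the Liapunov condition.
4. Sufficiency of the Liapunov condition.
5. The smallest Liapunov function.
6. Proof of the Jensen inequality.
7. Examples.

## 1. Helical convexity

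A *gauge* is a function $U(v)=\frac12\|Pv\|^2$. Here $P$ is a linear map of $X$ onto a space, possibly $\{0\}$, whose norm is strictly convex and differentiable off the origin. The translates of $\ker P$ are called *fibers*.

The function $U$ is convex and $C^1$. Its gradient is homogeneous of degree one and orthogonal to $\ker P$. The tangent affine function at $m$ satisfies

$$\ell_m(v):=U(m)+\langle\nabla U(m),v-m\rangle\le U(v),\quad\text{with equality iff } Pv=Pm. \tag{1.1}$$

For a curve $w$ and $t<s$, we write $w[t,s]=(w(s)-w(t))/(s-t)$.

**Definition 1.1.** A Lipschitz curve $w:\mathbb R\to X$ is a *$U$-helix* if $U(w[t,t+h])$ is independent of $t$ for each $h>0$.

It is *tangent to $F$ at $x$* if there are $x_k\to x$, $h_k\to0+$ and measurable maps $(y_k,v_k):\mathbb R\to\operatorname{graph}F$ such that, on bounded intervals, $(y_k-x_k)/h_k\to w$ uniformly and $v_k\to w'$ weakly in $L^1$. ∎

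Euclidean helices are the screw lines of von Neumann–Schoenberg [1].

**Definition 1.2.** The pair $(F,W)$ is *helically convex at $x\in K$* if some gauge $U$ has the following properties.

i) $F$ is *$U$-submonotone* at $x$: for every $\varepsilon>0$,
$$\langle\nabla U(y_1-y_2),v_1-v_2\rangle\ge-\varepsilon|y_1-y_2|$$
whenever $v_i\in F(y_i)$ and $y_1,y_2$ are close enough to $x$.

ii) The intersection of $F(x)$ with each fiber is convex, and $W(x,\cdot)$ is convex on it.

iii) Let $w$ be a $U$-helix tangent to $F$ at $x$, with $w'(t)\in F(x)$ for a.e. $t\ge0$. If $\tau_j\to\infty$ and $w[0,\tau_j]\to v$, then
$$v\in F(x)\quad\text{and}\quad W(x,v)\le\liminf_j\frac1{\tau_j}\int_0^{\tau_j}W(x,w'(t))\,dt.\qquad∎$$

For the Euclidean gauge, i) is the strict submonotonicity of Spingarn [1].

**Remark.** If $(F,W)$ is helically convex at $x$, so is $(F,0)$. If $Pw$ is affine on $[0,\infty)$, then $w'$ stays in one fiber there. The conclusion of iii) for such a $w$ follows from ii), Jensen's inequality and (1). ∎

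**Proposition 1.1.** *Each of (A), (B), (C) implies helical convexity at $x$.*

*Proof.* a) In case (A), take $U=0$ and use the Remark.

In the other two cases the fibers will be points. Once i) is known, it therefore suffices to show that the helices in iii) are affine on $[0,\infty)$.

b) In case (B), take $U=\frac12|\cdot|^2$. The choice $(y_3,v_3)=(y_2,v_2)$ in (4) gives i).

Let $w$ be a tangent helix. Apply (4) to the pairs $(y_k(t_i),v_k(t_i))$, divide by $h_k$, and pass to the weak limit. For a.e. $(t_1,t_2,t_3)$ we get

$$\langle w'(t_1)-w'(t_3),w(t_2)-w(t_3)\rangle+\sigma\langle w'(t_1)-w'(t_2),w(t_1)-w(t_2)\rangle\ge0 .$$

The second term vanishes, because $|w(t_1+t)-w(t_2+t)|$ is constant in $t$. So the first term is nonnegative for a.e. $(t_1,t_3)$ and, by continuity, for all $t_2$. Dividing by $t_2-t_3$ and letting $t_2\downarrow t_3$ gives
$$\langle w'(t_1)-w'(t_3),w'(t_3)\rangle\ge0.$$
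Exchange $t_1$ and $t_3$ and add. This yields $w'(t_1)=w'(t_3)$.

c) In case (C), let $U$ be half the square of the given norm, and let $w$ be as in iii). Put $g(h)=U(w[t,t+h])$. Then $U(w'(t))=g(0+)$ wherever $w'(t)$ exists. For a.e. $t\ge0$, the vector $w'(t)$ thus lies in the compact, totally disconnected set $E=F(x)\cap\{U=g(0+)\}$.

With $m=w[t,t+h]$, the mean of $U(w')-\ell_m(w')$ over $[t,t+h]$ equals $g(0+)-g(h)$. By (1.1) and compactness, $\operatorname{dist}(w[t,t+h],E)\to0$ as $h\to0$, uniformly in $t\ge0$. The sets $\{w[t,t+h]:t\ge0\}$ are connected, so their diameters tend to $0$. Hence $w'$ is a.e. constant on $[0,\infty)$. ∎

## 2. Polygons and their blow-ups

A *marked curve* on a closed interval $I$ is a pair $(z,T)$. Here $T\subset I$ is a closed set of *nodes*, and $z:I\to X$ is Lipschitz and affine on each component of $I\setminus T$. These components are the *gaps*. We write $\pi(t)$ for the last node $\le t$, when there is one.

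**Definition 2.1.** A marked curve on a compact interval is an *$\varepsilon$-polygon* if the left endpoint is a node, $z(T)\subset K$, and
$$\operatorname{dist}\big(z'(t),F(z(\pi(t)))\big)\le\varepsilon\quad\text{a.e.}\qquad∎$$

A trajectory on a compact interval $I$ is a $0$-polygon with $T=I$.

We use two standard facts on Young measures (see Pedregal [1]). First, a uniformly bounded sequence of measurable maps $v_k$ has a subsequence that *generates* a family $(\nu_t)$ of probability measures. This means that $dt\otimes\delta_{v_k(t)}\to dt\otimes\nu_t$ weakly$^*$ on bounded intervals. Second, if moreover $y_k\to y$ uniformly and $f:X\times X\to[0,\infty]$ is lower semicontinuous, then

$$\int\!\!\int f(y(t),v)\,d\nu_t(v)\,dt\le\liminf_k\int f(y_k,v_k)\,dt. \tag{2.1}$$

Fix $M>0$ and let $B$ be the closed unit ball. A *triple* $(z,T,\nu)$ consists of an $M$-Lipschitz marked curve and a measurable family of probability measures $\nu_t$ on $MB$. We require that $\nu_t$ have barycenter $z'(t)$ and be a Dirac mass on the gaps. A marked curve is identified with the triple for which $\nu_t=\delta_{z'(t)}$.

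Triples converge when the curves converge locally uniformly, the node sets in the sense of Kuratowski, and the measures weakly$^*$. This convergence is metrizable, and the triples with $z(0)$ in a given compact set form a compact space.

The *rescaling* of a triple at $t_0$ with ratio $h>0$ is

$$\Big(\frac{z(t_0+h\,\cdot)-z(t_0)}h,\ \frac{T-t_0}h,\ \nu_{t_0+h\,\cdot}\Big).$$

**Lemma 2.1.** *For a.e. $t_0\in T$, the rescalings at $t_0$ converge, as $h\to0$, to the homogeneous triple $(t\mapsto tz'(t_0),\ \mathbb R,\ \nu_{t_0})$.*

*Proof.* Take a density point $t_0$ of $T$ at which $z$ is differentiable. Require also that $t_0$ be a Lebesgue point of $t\mapsto\int f\,d\nu_t$ for every $f$ in a countable dense subset of $C(MB)$. ∎

**Definition 2.2.** A *blow-up at $x$* is a triple on $\mathbb R$ that is the limit of rescalings of $M$-Lipschitz $\varepsilon_k$-polygons $z_k$, at times $t_k$ and with ratios $h_k$. We require $\varepsilon_k\to0$, $h_k\to0$ and $z_k(t_k)\to x$, and that the rescaled intervals exhaust $\mathbb R$. ∎

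**Proposition 2.1.** *Let $(F,W)$ be helically convex at $x$. Every blow-up $(w,T,\nu)$ at $x$ satisfies*

$$W(x,w'(t))\le\int W(x,v)\,d\nu_t(v)\quad\text{for a.e. }t. \tag{2.2}$$

The proof is given in Section 6. We first draw the consequences. Applied to $(F,0)$, the proposition shows that $w'(t)\in F(x)$ at a.e. $t$ for which $\nu_t$ is carried by $F(x)$.

**Theorem 2.1.** *Let $(z_k,T_k)$ be equi-Lipschitz $\varepsilon_k$-polygons on a compact interval $I$, converging uniformly to $x(\cdot)$. Suppose that $\varepsilon_k$ and the maximal gap length tend to $0$. Let $v_k(t)\in F(z_k(\pi_k(t)))$ be measurable, with $|v_k-z_k'|\le\varepsilon_k$ a.e.*

*If $(F,W)$ is helically convex at $x(t)$ for a.e. $t$, then $x(\cdot)$ is a trajectory, and for every interval $J\subset I$,*

$$\int_JW(x,x')\le\liminf_k\int_JW(z_k\circ\pi_k,v_k).$$

*Proof.* The maps $z_k\circ\pi_k$ converge uniformly to $x(\cdot)$, which therefore lies in $K$. Take a subsequence that realizes the lower limit and converges to a triple $(x,I,\nu)$. The $v_k$ also generate $\nu$. By (2.1), $\nu_t$ is carried by $F(x(t))$ for a.e. $t$, and $\int_J\int W(x(t),v)\,d\nu_t\,dt$ is at most the lower limit.

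For a.e. $t$, the homogeneous triple of Lemma 2.1 is a blow-up at $x(t)$, by a diagonal argument. Apply Proposition 2.1 to it, for $(F,0)$ and for $(F,W)$. ∎

## 3. Necessity of the Liapunov condition

Without convexity, a limit of difference quotients of a trajectory need not be admissible. We have to select a suitable one.

**Theorem 3.1.** *Let $(F,W)$ be helically convex at $x_0\in\operatorname{Dom}V$. Suppose that a trajectory starting at $x_0$ satisfies (3) for $t=0$ and all small $s$. Then $D_+V(x_0)(v)+W(x_0,v)\le0$ for some $v\in F(x_0)$.*

*Proof.* a) The trajectory is Lipschitz near $0$. Let $(z,[0,\infty),\nu)$ be a limit of its rescalings at $0$, with ratios $h_k\to0$. The measures $\nu_t$ are carried by $F(x_0)$. For a.e. $t>0$, the homogeneous triple at $t$ is a blow-up at $x_0$. Proposition 2.1 and (2.1) give

$$z'\in F(x_0)\ \text{a.e.},\qquad\int_0^1W(x_0,z')\le\liminf_k\frac1{h_k}\int_0^{h_k}W(x,x'). \tag{3.1}$$

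Use i) with $y_2=x_0$ and pass to the limit. For a.e. $t$,

$$\langle\nabla U(z(t)),z'(t)-u\rangle\ge0\quad\text{for all }u\in\operatorname{co}F(x_0). \tag{3.2}$$

b) Put $q(t)=z(t)/t\in\operatorname{co}F(x_0)$, so that $tq'=z'-q$. Taking $u=q(t)$ in (3.2) shows that $U(q)$ is nondecreasing. It therefore has a limit at $0+$. A limit of rescalings of our triple at $0$ is again a limit of the kind considered in a). We may thus assume that $U(q)$ is constant.

Then $\langle\nabla U(q),z'-q\rangle=0$ a.e., and (3.2) becomes

$$\langle\nabla U(q(t)),q(t)-u\rangle\ge0\quad\text{for all }u\in\operatorname{co}F(x_0).$$

Take $u=z'(s)$ with $0<s<t$. The left side has integral zero over $(0,t)$, so it vanishes for a.e. $s$. Integrating over $(0,s)$ gives
$$\ell_{q(t)}(q(s))=U(q(t))=U(q(s)).$$
By (1.1), $Pq(s)=Pq(t)$. Hence $Pz$ is linear, and $z'$ stays in one fiber.

c) Put $v=z(1)=\lim_k(x(h_k)-x_0)/h_k$. By ii) and (3.1), we have $v\in F(x_0)$ and $W(x_0,v)\le\int_0^1W(x_0,z')$. Consequently

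$$D_+V(x_0)(v)\le\limsup_k\frac{V(x(h_k))-V(x_0)}{h_k}\le-\liminf_k\frac1{h_k}\int_0^{h_k}W(x,x')\le-W(x_0,v).\qquad∎$$

## 4. Sufficiency of the Liapunov condition

**Theorem 4.1.** *Let $V$ be a Liapunov function, and let $(F,W)$ be helically convex at every point of $\operatorname{Dom}V$. For every $x_0\in\operatorname{Dom}V$ there are $\tau>0$ and a trajectory on $[0,\tau]$, starting at $x_0$, that satisfies (3) with $t=0$. It is monotone if $V$ is finite and continuous on $K$. If $F$ is bounded, $[0,\tau]$ may be replaced by $[0,\infty)$.*

*Proof.* a) We use the usual transfinite construction of polygons. Let $M-1$ bound $F$ on $K\cap(x_0+B)$. Put $\tau=1/M$ and fix $\varepsilon\in(0,1]$. Start from $t_0=0$ and $x_0$.

Suppose that $t_\alpha\le\tau$ and $x_\alpha\in\operatorname{Dom}V$ have been constructed. Choose $v_\alpha\in F(x_\alpha)$ as in (2). There are $h_\alpha\in(0,\varepsilon]$ and $u_\alpha\in v_\alpha+\varepsilon B$ such that

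$$V(x_\alpha+h_\alpha u_\alpha)+h_\alpha W(x_\alpha,v_\alpha)\le V(x_\alpha)+\varepsilon h_\alpha .$$

Set $t_{\alpha+1}=t_\alpha+h_\alpha$ and $x_{\alpha+1}=x_\alpha+h_\alpha u_\alpha$. Up to time $\tau$, the points stay in $x_0+B$ and the slopes in $MB$. At a limit ordinal we can therefore take the limits of $t_\alpha$ and $x_\alpha$. The limit point lies in $\operatorname{Dom}V$ by lower semicontinuity. Since the times increase strictly, they exceed $\tau$ at a countable ordinal.

Linear interpolation gives an $\varepsilon$-polygon $z$ on $[0,\tau]$, with gaps of length at most $\varepsilon$. Put $v(t)=v_\alpha$ on $[t_\alpha,t_{\alpha+1})$. Transfinite induction, with lower semicontinuity at limit ordinals, gives for all nodes $a\le b$

$$V(z(b))+\int_a^bW(z\circ\pi,v)\le V(z(a))+\varepsilon(b-a). \tag{4.1}$$

b) Let $\varepsilon_k\to0$, and extract a subsequence $z_k$ converging uniformly to a curve $x(\cdot)$. By (4.1), $V(x(s))\le V(x_0)$, so $x(\cdot)$ lies in $\operatorname{Dom}V$. By Theorem 2.1, it is a trajectory.

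Let $t<s_1<s$. Take $a=\pi_k(t)$ and $b=\pi_k(s)$ in (4.1). For large $k$ we have $[t,s_1]\subset[a,b]$. Since $W\ge0$, Theorem 2.1 yields

$$V(x(s))+\int_t^{s_1}W(x,x')\le\liminf_kV(z_k(\pi_k(t))).$$

The right side equals $V(x(t))$ if $t=0$, or if $V$ is continuous. Letting $s_1\uparrow s$ gives (3).

If $F$ is bounded, carry out a) on $[0,k]$ with $\varepsilon=1/k$, and take a locally uniform limit. ∎

Theorems 3.1 and 4.1 prove the Main Theorem. The case $V=W=0$ reads as follows.

**Corollary 4.1.** *Suppose that at each $x\in K$, either $F(x)$ is convex, or (B) holds, or (C) holds. Then a local trajectory starts from every point of $K$ if and only if, for every $x\in K$, the set $F(x)$ meets the contingent cone to $K$ at $x$.* ∎

## 5. The smallest Liapunov function

The construction of Aubin [1, §18] extends as well. Let $V_F(x_0)\in[0,\infty]$ be the infimum of $\int_0^\infty W(x,x')$ over the trajectories on $[0,\infty)$ that start at $x_0$.

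**Theorem 5.1.** *Let $F$ be bounded and let $(F,W)$ be helically convex at every point of $K$. Then the infimum is attained whenever it is finite, and $V_F$ is the smallest nonnegative lower semicontinuous Liapunov function.*

*Proof.* Apply Ascoli's theorem and Theorem 2.1 to trajectories on $[0,\tau]$, and let $\tau\to\infty$. This gives attainment and lower semicontinuity. An optimal trajectory satisfies (3) for $V_F$ with $t=0$, so $V_F$ is a Liapunov function by Theorem 3.1. If $V$ is another one, Theorem 4.1 gives $V_F\le V$. ∎

## 6. Proof of the Jensen inequality

Fix $x$ and a gauge $U$ as in Definition 1.2. We say that a marked curve $(w,T)$ is *$\eta$-expanding* if

$$\big\langle\nabla U(w[\pi(t),\pi(s)]),\,w'(s)-w'(t)\big\rangle\ge-\eta \tag{6.1}$$

for a.e. $(t,s)$ such that $\pi(t)$ and $\pi(s)$ are defined and $\pi(t)<\pi(s)$.

**Lemma 6.1.** *Let $(w_k,T_k)$ be the rescaled polygons that define a blow-up $(w,T,\nu)$ at $x$. Their restrictions to any fixed compact interval are $\eta_k$-expanding, with $\eta_k\to0$. The limit $(w,T)$ is $0$-expanding. If $T=\mathbb R$, then $w$ is tangent to $F$ at $x$.*

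*Proof.* The nodes in question correspond to points of $K$ that tend uniformly to $x$. Apply i) at two such points and divide by the time between them. Then replace the elements of $F$ by the slopes, at a cost $O(\varepsilon_k)$. This gives (6.1), which is invariant under rescaling.

We have $\pi_k(t)\to\pi(t)$ for all $t>\inf T$, except possibly at right endpoints of gaps. So the first factor in (6.1) converges boundedly a.e. on $\{\pi(t)<\pi(s)\}$. The second factor converges weakly$^*$. Hence (6.1) passes to the limit.

For the last assertion, evaluate the original polygon at its last node to obtain $y_k(t)$. Let $v_k(t)$ be a measurably chosen point of $F(y_k(t))$ nearest to $w_k'(t)$. ∎

The next lemma gives a way to measure the scale of an oscillation. For $\lambda>0$ and an $M$-Lipschitz curve $w$ on $I$, put

$$\rho_\lambda(t,s)=(s-t)\big(U(w[t,s])-\lambda\big),\qquad\rho_\lambda(t,t)=0,\qquad r_\lambda(t)=\sup_{s\in I,\ s\ge t}\rho_\lambda(t,s).$$

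The function $(h,y)\mapsto h(U(y/h)-\lambda)$ is convex, positively homogeneous and Lipschitz on the cone $\{|y|\le Mh\}$. Thus $\rho_\lambda$ is Lipschitz, and it is convex in either variable while that variable runs through a gap. Moreover

$$\rho_\lambda(t,\sigma)\le\rho_\lambda(t,s)+\rho_\lambda(s,\sigma)\qquad(t\le s\le\sigma). \tag{6.2}$$

**Lemma 6.2.** *Let $(w,T)$ be $\eta$-expanding on a closed interval $I$ whose left endpoint is a node. Let $d>0$, and suppose that $\rho_\lambda(t,s)<0$ whenever $s-t\ge d$.*

*a) The function $r_\lambda$ is Lipschitz, and $r_\lambda'(t)\ge-\eta$ for a.e. $t\in I$ with $t+d\in I$.*

*b) Suppose that $\eta=0$, that $I$ is a half-line, and that $r_\lambda$ is a positive constant. Then the slope $u$ of $w$ on any bounded gap satisfies $U(u)=\lambda$.*

*Proof.* We drop the index $\lambda$. The function $r$ is Lipschitz because $\rho$ is. On a bounded gap with right endpoint $b$, it is the supremum of $0$ and the functions $\rho(\cdot,s)$, $s\ge b$. On an unbounded gap it vanishes. So $r$ is convex on each gap.

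a) Fix $t$ with $t+d\in I$ such that $w$ and $r$ are differentiable at $t$, and such that (6.1) holds for this $t$ and a.e. value of the other variable. Put $a=\pi(t)$. By convexity on gaps, it suffices to show that the lower right derivative of $r$ at $a$ is at least $-\eta$. This is clear if $r(a)=0$.

Otherwise, let $s\in(a,a+d)$ be the largest maximizer of $\rho(a,\cdot)$. Since this function is convex on gaps, $s$ is a node. Put $m=w[a,s]$. For small $h>0$, (1.1) gives

$$r(a)\ge\rho(a,s+h)\ge(s+h-a)\big(\ell_m(w[a,s+h])-\lambda\big)=r(a)+h\big(\ell_m(w[s,s+h])-\lambda\big).$$

Thus $\ell_m(w[s,s+h])\le\lambda$.

For $\sigma\in(s,s+h)$ we have $\pi(\sigma)\in[s,s+h]$. Averaging (6.1) for the pair $(t,\sigma)$ over these $\sigma$ gives

$$\langle\nabla U(m),w[s,s+h]-w'(t)\rangle\ge-\eta-o(1)\qquad(h\to0).$$

Therefore

$$\ell_m(w'(t))\le\lambda+\eta. \tag{6.3}$$

For $a<\tau<s$, another use of (1.1) gives

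$$r(\tau)\ge\rho(\tau,s)\ge(s-\tau)\big(\ell_m(w[\tau,s])-\lambda\big)=r(a)+(\tau-a)\big(\lambda-\ell_m(w[a,\tau])\big). \tag{6.4}$$

As $\tau\downarrow a$, we have $w[a,\tau]\to w'(t)$, whether $t=a$ or $t$ lies in a gap. Together with (6.3), this proves a).

b) Take $t$ and $\tau$ in the gap. By (6.3), $\ell_m(u)\le\lambda$. Since $r(\tau)=r(a)$, equality holds throughout (6.4), and $\ell_m(u)=\lambda$. By (1.1), $Pw[\tau,s]=Pm$. As $m$ is a proper convex combination of $u$ and $w[\tau,s]$, we get $Pu=Pm$. Hence $U(u)=\ell_m(u)=\lambda$. ∎

**Proof of Proposition 2.1.** Let $A$ be an affine subspace of $X$ that is a union of fibers. Let $\mathcal B(A)$ be the set of blow-ups at $x$ that have a defining sequence with $\operatorname{dist}(w_k',A)\to0$ in $L^\infty$ on bounded intervals. This set is invariant under rescaling, and it is compact by a diagonal argument. The measures of its members are carried by $A$.

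We prove (2.2) on $\mathcal B(A)$ by induction on $\dim A$. The case $A=X$ is the proposition. If $A$ is a single fiber, (2.2) follows from ii) and Jensen's inequality.

Let $A$ be larger. Then $U$ attains its minimum over $A$ on exactly one fiber $A_0$. On gaps, (2.2) is trivial. By Lemma 2.1, it suffices to treat homogeneous members $(t\mapsto t\bar v,\mathbb R,\nu)$ of $\mathcal B(A)$. Let $w_k$ be a defining sequence as above.

**a) The case $\bar v\notin A_0$.** The set

$$A'=\{v\in A:\langle\nabla U(\bar v),v-\bar v\rangle=0\}$$

is a proper affine subspace of $A$ and a union of fibers. Let $J$ be a bounded interval. Take unit intervals $J_-$ and $J_+$ to its left and right, at positive distance from it. By Lemma 6.1,

$$\langle\nabla U(\bar v),w_k'(s)-w_k'(t)\rangle\ge-o(1)$$

uniformly for a.e. $(t,s)$ in $J_-\times J$ and in $J\times J_+$.

Average over $J_-$ in the first case and over $J_+$ in the second. It follows that $\langle\nabla U(\bar v),w_k'-\bar v\rangle\to0$ in $L^\infty(J)$. The triple thus belongs to $\mathcal B(A')$, and the induction hypothesis applies. With Lemma 2.1, we have proved:

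$$\text{every member of }\mathcal B(A)\text{ satisfies (2.2) at a.e. }t\text{ with }w'(t)\notin A_0. \tag{6.5}$$

**b) The case $\bar v\in A_0$: separation.** Suppose that $\int W(x,\cdot)\,d\nu<W(x,\bar v)$. We shall construct a helix that contradicts iii).

The function $W(x,\cdot)$ is convex and lower semicontinuous on $A_0$, where it may be identically $+\infty$. So there is an affine function $g$ on $X$ with $g\le W(x,\cdot)$ on $A_0$ and $g(\bar v)>\int W(x,\cdot)\,d\nu$. Put $\psi=W(x,\cdot)-g+\text{const}$, choosing the constant so that $\psi\ge0$. This is possible because $F(x)$ is compact. There is then $c>0$ with

$$\int\psi\,d\nu<c<\inf_{A_0}\psi .$$

The compact set $A\cap\{\psi\le c\}$ misses $A_0$. We can therefore fix $\lambda>U(\bar v)$ such that

$$\psi>c\quad\text{on }A\cap\{U\le\lambda\}. \tag{6.6}$$

Take continuous functions $0\le\psi_k\uparrow\psi$. After passing to a subsequence of $(w_k)$, we have, for some $\kappa>0$,

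$$\int_0^1\psi_k(w_k')\le c-3\kappa .$$

For large $k$ and a.e. $t\in[0,1]$, we also have

$$\psi_k(w_k'(t))\le c\ \Longrightarrow\ U(w_k'(t))>\lambda. \tag{6.7}$$

Indeed, a cluster point of velocities violating (6.7) would contradict (6.6).

**c) Choice of a time and a scale.** Let $r_k$ be the function $r_\lambda$ of $w_k$ on $[\pi_k(0),2]$. Recall that $w_k(t)\to t\bar v$ and $U(\bar v)<\lambda$. For each $d>0$ and all large $k$, it follows that $\rho_\lambda(t,s)<0$ whenever $s-t\ge d$. Hence $r_k\to0$ uniformly.

Lemmas 6.1 and 6.2 give $r_k'\ge-\eta_k$ on $[0,1]$. Therefore

$$\int_0^1|r_k'|\le r_k(1)+2\eta_k\to0 .$$

Choose $\Lambda_k\to\infty$ with $\Lambda_k\int_0^1|r_k'|\to0$, and put

$$G_k(t)=\int_0^t\big(\psi_k(w_k')+\Lambda_k|r_k'|-c\big).$$

Then $G_k(0)=0$ and $G_k'\ge-c$. For large $k$, also $G_k(1)\le-2\kappa$.

For $y\in(-\kappa,0)$, let $t_k$ be the last time in $[0,1]$ at which $G_k=y$. Then $1-t_k\ge\kappa/c$, and

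$$\int_{t_k}^{t_k+h}\big(\psi_k(w_k')+\Lambda_k|r_k'|\big)\le ch\qquad(0\le h\le\kappa/c). \tag{6.8}$$

The Lipschitz function $G_k$ maps null sets to null sets. We can therefore choose $y$ so that $t_k$ avoids any given null set. In particular, we arrange that $w_k'(t_k)$ exists, that (6.7) holds at $t_k$, and that $G_k'(t_k)$ exists and equals the integrand. Since $G_k'(t_k)\le0$, we obtain $U(w_k'(t_k))>\lambda$. Thus $\theta_k:=r_k(t_k)$ is positive, and $\theta_k\to0$.

Rescale $w_k$ at $t_k$ with ratio $\theta_k$. A subsequence converges to a triple $(w,T,\mu)\in\mathcal B(A)$. Put $C=\max_{MB}U$. We claim that

$$
(6.9)\quad\begin{cases}
\rho_\lambda(t,s)\le1 &\text{for }0\le t<s,\\[2pt]
U(w[t,s])\ge\lambda &\text{for }0\le t<s<t+1/C,\\[2pt]
\int_0^h\!\int\psi\,d\mu_t\,dt\le ch &\text{for }h\ge0 .
\end{cases}
$$

The function $r_\lambda$ of the rescaled curve is $R_k(t)=r_k(t_k+\theta_kt)/\theta_k$. By (6.8), $|R_k(t)-1|\le ct/\Lambda_k$ for fixed $t\ge0$ and large $k$. This gives the first line.

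A maximizer in the definition of $R_k(t)$ lies at distance at least $R_k(t)/C$ from $t$. If $s<t+1/C$, it lies beyond $s$ for large $k$. By (6.2), the value $\rho_\lambda(t,s)$ for the rescaled curve is then at least $R_k(t)-R_k(s)$, which tends to $0$. This gives the second line.

For the third line, replace $\psi_k$ in (6.8) by a fixed $\psi_j$. Let $k\to\infty$, and then $j\to\infty$.

**d) Limits of shifts.** Let $\mathcal M$ be the nonempty set of members of $\mathcal B(A)$ that satisfy (6.9). For such a triple, the second line of (6.9) shows that $w'\notin A_0$ a.e. on $[0,\infty)$. Since $\psi$ and $W(x,\cdot)$ differ by an affine function, (6.5) gives

$$\int_0^h\psi(w')\le ch\qquad(h\ge0). \tag{6.10}$$

By (6.6), it follows that $U(w')>\lambda$ on a subset of $[0,\infty)$ of positive measure.

Call a rescaling with ratio $1$ a *shift*. Every member of $\mathcal M$ has shifts, at times $\tau_j\to\infty$, that converge to a member of $\mathcal M$. To see this, let $\tau_j$ maximize

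$$\tau\mapsto\int_0^\tau\!\!\int\psi\,d\mu_t\,dt-(c+1/j)\tau$$

on $[j,\infty)$. The maximum exists because this function is continuous and tends to $-\infty$. The shift at $\tau_j$ satisfies (6.9) with $c+1/j$ in place of $c$. Any limit of these shifts therefore lies in $\mathcal M$.

**e) Removal of the gaps.** Take a member of $\mathcal M$, and let $\lambda'>\lambda$. For $0\le t<s$,

$$\rho_{\lambda'}(t,s)\le1-(\lambda'-\lambda)(s-t).$$

So $r_{\lambda'}\le1$ on $[0,\infty)$, and only times $s\le t+1/(\lambda'-\lambda)$ matter in its definition. By Lemmas 6.1 and 6.2, $r_{\lambda'}$ is nondecreasing for large $t$. (If there is no node in $[0,\infty)$, then $w$ is affine there and $r_{\lambda'}$ is constant.) Hence $r_{\lambda'}$ has a limit at $+\infty$.

Replace the triple by a limit of shifts as in d). Each $r_{\lambda'}$ is now constant on $\mathbb R$, and the first line of (6.9) holds for all real $t<s$. Since $U(w')>\lambda$ somewhere, the constant $r_{\lambda'}$ is positive for all $\lambda'$ in some interval $(\lambda,\lambda_1)$.

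On an unbounded gap, the slope $u$ would satisfy $U(u)\le\lambda$. Then $r_{\lambda'}$ would vanish far inside the gap, which is impossible for $\lambda'\in(\lambda,\lambda_1)$. On a bounded gap, Lemma 6.2 b) would give $U(u)=\lambda'$ for every $\lambda'\in(\lambda,\lambda_1)$, which is also impossible. Hence $T=\mathbb R$.

**f) The helix.** Now (6.1) holds with $\eta=0$ and $\pi(t)=t$. It says that $t\mapsto U(w[t,t+h])$ is nondecreasing for a.e. $h>0$, and so for every $h>0$ by continuity. These functions are bounded. One more limit of shifts therefore gives a member of $\mathcal M$ whose node set is $\mathbb R$ and whose curve $w$ is a $U$-helix.

By Lemma 6.1, $w$ is tangent to $F$ at $x$. By (6.10), $w'\in F(x)$ a.e. on $[0,\infty)$.

Let $v$ be a cluster point of $w[0,h]$ as $h\to\infty$. Then $v\in A$, and the first line of (6.9) gives $U(v)\le\lambda$. On the other hand, iii) and (6.10) give $\psi(v)\le c$. This contradicts (6.6) and completes the induction. ∎

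## 7. Examples

Write the points of $\mathbb R^3$ as $(y,s)\in\mathbb R^2\times\mathbb R$. Put $\operatorname{Sign}s=\{s/|s|\}$ for $s\ne0$, and $\operatorname{Sign}0=\{-1,1\}$.

**Example 7.1. A map satisfying (B) that has no potential.** Let $L$ be the rotation of the plane by $\pi/3$, the 3-cyclically monotone map of Asplund [1]. Let $N$ be the Euclidean norm of the plane. Define

$$G(y,s)=\{v\in\mathbb R^2: v\in\partial N(y-s^2Lv)\},\qquad F(y,s)=G(y,s)\times\operatorname{Sign}s .$$

The map $G$ is bounded and has closed graph. Its values are nonempty by Kakutani's theorem. For $s\ne0$ it is single-valued, because $\partial N$ is monotone and $L$ is strictly monotone. So $F$ is single-valued and continuous off the plane $s=0$, and (B) holds there. On that plane its values are nonconvex.

Let $v_i\in G(y_i,s_i)$, with indices modulo $3$. Cyclic monotonicity of $\partial N$ gives

$$\sum_i\langle v_i,y_i-y_{i-1}\rangle\ge s_1^2\sum_i\langle v_i,L(v_i-v_{i-1})\rangle-6\max_{i,j}|s_i^2-s_j^2| .$$

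The sum on the right equals $\frac14\sum_i|v_i-v_{i-1}|^2\pm\sqrt3\,\Delta$, where $\Delta$ is the area of the triangle $v_1v_2v_3$. It is nonnegative by Weitzenböck's inequality. Near $s=0$, the last term is $o(\max|s_i-s_j|)$. Since $\operatorname{Sign}$ is cyclically monotone, (B) holds at every point with $\sigma=1$.

The Main Theorem thus applies to $F$ on every closed set $K$, for all $V$ and $W$ as in (1).

On the circle $|y|=s^2$ at height $s\ne0$, we have $G(y,s)=\{L^{-1}y/s^2\}$. The circulation of $F$ around this circle is $\sqrt3/2$ times its length, in absolute value. By the chain rule, a selection of the subdifferential of a Lipschitz, Clarke regular function $g$ has circulation zero. A continuous map $f$ has circulation $o(\text{length})$ as $s\to0$. So no inclusion $F\subset\partial g+f$ holds near the origin. ∎

**Example 7.2. Condition i) cannot be omitted from Theorem 4.1.** On $K=\mathbb R$, take $F=-\operatorname{Sign}$ and $V=W=0$. Then (2) holds, and so do ii) and iii) for $U(v)=v^2/2$. No trajectory starts at $0$. ∎

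**Example 7.3. Condition iii) cannot be omitted from Theorem 2.1.** Let $R$ be the rotation by $\pi/2$, and let $K=\{(y,s):|y|=s^2\}$. Put $F(y,s)=\{(Ry/s^2,0)\}$ for $s\ne0$, and $F(0)=S^1\times\{0\}$.

For $(v_i,0)\in F(y_i,s_i)$ we have $y_i=-s_i^2Rv_i$. Hence
$$|\langle v_1-v_2,y_1-y_2\rangle|\le2|s_1^2-s_2^2|.$$
This gives i) at the origin for the Euclidean gauge. Elsewhere i) follows from continuity, and ii) is automatic. The circles $|y|=s^2$ carry trajectories that converge uniformly to the constant curve $0$. That curve is not a trajectory. ∎
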